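\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Large deviations for supermartingales with $k$-wise independent differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider supermartingale differences $X_1,\dots,X_n$ with partial sums $S_j$, such that
$E\exp\{|X_i|^p\}\le C_1$ and any $k$ of them are independent, where $p>0$ and $C_1>1$ are fixed and
$2\le k=o(n)$. For fixed $x>0$, we show that the largest possible value of $P(\max_{j\le n}S_j\ge nx)$ is
$\exp\{-(1+o(1))R\}$ with an explicit $R$. Put $\alpha=\frac{p}{p+2}$ and $\beta=\frac{p}{p+1}$. The exponent $R$
has order $k^{1-\alpha}n^{\alpha}$ until $k$ reaches $n^{\beta/2}$. It then stops growing:
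$R\sim(nx/\beta)^\beta$ throughout the range $n^{\beta/2}\ll k\ll n^\beta/\log n$. Beyond this range,
$R\sim\min\{\frac k2\log\frac nk,(nx)^p\}$. For fixed $k$, a single stationary ergodic sequence attains the
exponent for every $x$. Hence independence of any fixed order does not improve the power $\alpha$ in an
inequality of Fan, Grama and Liu.
\end{abstract}
\begin{keyword}
Large deviations; martingales; $k$-wise independence; lower bounds
\MSC 60F10 \sep 60G42 \sep 60E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider supermartingale differences $(X_i,\mathcal F_i)_{i\ge1}$, and write $S_j=X_1+\dots+X_j$ and
$S_n^*=\max_{1\le j\le n}S_j$. Fix $p>0$, put
\[
\alpha=\frac{p}{p+2},\qquad \beta=\frac{p}{p+1},
\]
and suppose that
\begin{equation}
\sup_i E\exp\{|X_i|^p\}\le C_1. \label{mom}
\end{equation}
Extending the case $p=1$, which is due to Lesigne and Voln\'y \cite{LV01}, Fan, Grama and Liu \cite{FGL12} obtained
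\begin{equation}
P(S_n^*\ge n)=O(\exp\{-c\,n^{\alpha}\}) \label{fgl}
\end{equation}
with $c>0$. They raised the power from $\alpha$ to $\beta$ under an exponential moment condition on the
conditional variances, and they proved that both powers are optimal. Li \cite{Li18} extended (\ref{fgl}) to
unequal Orlicz norms and to random vectors. For independent summands the power is $\min\{p,1\}$, which exceeds
$\beta$; for $p<1$ see Nagaev \cite{N69} and Lanzinger and Stadtm\"uller \cite{LS00}. Liu and Watbled
\cite{LW09} reached the power $1$ for martingales by imposing (\ref{mom}), with $p=1$, conditionally on the past.

Both optimality statements of \cite{FGL12} rest on the example $X_i=X\xi_i$, where the $\xi_i$ are independent
random signs. In it all the $|X_i|$ coincide, so pairwise independence already rules it out. This raises the
question of how much independence it takes to improve (\ref{fgl}), and how large the improvement is.

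Random variables are called \emph{$k$-wise independent} if every subfamily of at most $k$ of them is
independent. For bounded centered variables with no martingale structure and even $k$, the moment method bounds
$P(S_n\ge nx)$ by $\exp\{-\frac k2\log\frac nk+O(k)\}$; see Schmidt, Siegel and Srinivasan \cite{SSS95},
Benjamini, Gurel-Gurevich and Peled \cite{BGP12} and Skorski \cite{Sk22}. Peled, Yadin and Yehudayoff
\cite{PYY11} proved a matching lower bound. We are not aware of earlier work on large deviations under the
martingale property and $k$-wise independence together. We determine the worst case in this class on the
logarithmic scale, leading constant included, for all $2\le k=o(n)$. For $1\ll k\ll n^\beta/\log n$, the exponent
is of larger order than either hypothesis gives alone, and over a polynomially long range of $k$ its leading
term does not depend on $k$.

We write $f\ll g$ for $f=o(g)$, and $f\asymp g$ when $f=O(g)$ and $g=O(f)$. Unless stated otherwise, limits are
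taken as $n\to\infty$, and estimates in the proofs are meant for large $n$. Section \ref{sec:main} contains the
statements. The upper bound is proved in Section \ref{sec:up}, the examples are constructed in Section
\ref{sec:low}, and two consequences are derived in Sections \ref{sec:stat} and \ref{sec:var}.

\section{Main Results}\label{sec:main}

In what follows $k=k_n$, and the sequence $(X_i,\mathcal F_i)_{1\le i\le n}$ may change with $n$. For $x>0$, define
\begin{equation}
I(x)=\min_{0\le y\le x}\left\{\Big(\frac{ny}{\beta}\Big)^{\beta/\alpha}
+\frac{k^{2/p}\,n\,(x-y)^2}{2\alpha}\right\}^{\alpha},
\qquad J=\frac k2\log\frac{en}{k}, \label{defI}
\end{equation}
and
\[
R(x)=\min\{I(x)+J,\ (nx)^p\}.
\]
We begin with the upper bound.

\begin{theorem}\label{th1}
Let $p>0$ and $2\le k=o(n)$. For each $n$, let $(X_i,\mathcal F_i)_{1\le i\le n}$ be $k$-wise independent
supermartingale differences satisfying (\ref{mom}), with $C_1$ not depending on $n$. Then, for every fixed $x>0$,
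\[
P(S_n^*\ge nx)\le\exp\{-(1-o(1))R(x)\}.
\]
\end{theorem}

The next result shows that this bound is attained. The marginal law can be prescribed: it may be any
\emph{symmetric} probability measure $\mu$ on $\mathbb R$ such that
\begin{equation}
-\log\mu([t,\infty))\sim t^p,\qquad t\to\infty. \label{tail}
\end{equation}

\begin{theorem}\label{th2}
Let $p>0$, $x>0$ and $2\le k=o(n)$, and let $\mu$ be a symmetric law satisfying (\ref{tail}). For each large $n$
there are $k$-wise independent martingale differences $X_1,\dots,X_n$, all of law $\mu$, such that
\[
P(S_n\ge nx)=\exp\{-(1+o(1))R(x)\}.
\]
\end{theorem}

For every $C_1>1$ some such $\mu$ satisfies (\ref{mom}): mix the point mass at $0$ with the law of density
proportional to $e^{-|t|^p}/(1+t^2)$. Thus the exponent in Theorem \ref{th1} is exact.

To read off the behaviour of $R$, put
\[
I_1=\Big(\frac{x^2}{2\alpha}\Big)^{\alpha}k^{1-\alpha}n^\alpha,\qquad I_2=\Big(\frac{nx}{\beta}\Big)^\beta .
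\]
Since $\beta/\alpha=2-\beta$, we have
$I(x)^{1/\alpha}=\min_{0\le t\le1}\{(1-t)^2I_1^{1/\alpha}+t^{2-\beta}I_2^{1/\alpha}\}$. Therefore
\begin{equation}
4^{-\alpha}\min\{I_1,I_2\}\le I(x)\le\min\{I_1,I_2\}, \label{order}
\end{equation}
and $I(x)\sim\min\{I_1,I_2\}$ whenever $I_1/I_2\asymp(kn^{-\beta/2})^{1-\alpha}$ tends to $0$ or $\infty$. As $J$
increases with $k$ and $J=o(I_1)$, it follows that
\begin{equation}
R(x)\sim
\begin{cases}
\big(\frac{x^2}{2\alpha}\big)^{\alpha}\,k^{1-\alpha}n^\alpha & \text{if } k\ll n^{\beta/2},\\[3pt]
(nx/\beta)^\beta & \text{if } n^{\beta/2}\ll k\ll n^\beta/\log n,\\[3pt]
\min\big\{\frac k2\log\frac nk,\ (nx)^p\big\} & \text{if } k\gg n^\beta/\log n.
\end{cases}\label{regimes}
\end{equation}
For instance, when $p=1$ the exponent is equivalent to $(\frac32x^2k^2n)^{1/3}$ for $k\ll n^{1/4}$, and to
$\sqrt{2nx}$ for $n^{1/4}\ll k\ll\sqrt n/\log n$. When $p<1$, it is equivalent to the exponent $(nx)^p$ of the
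independent case exactly when $\liminf kn^{-p}\log n\ge 2x^p/(1-p)$.

Informally, the plateau arises as follows. On an event of probability $e^{-s}$, a long run of increments can have
size only about $(s/k)^{1/p}$, but a single increment can still have size $s^{1/p}$. A martingale can climb by
small steps that are balanced by the risk of one such loss, and $k$-wise independence hardly restricts this as
long as $k\log n\ll s$. In (\ref{defI}), $ny$ is the distance covered in this way, and $n(x-y)$ is covered by a
run of large symmetric steps.

When $k$ is fixed, one sequence serves for all $n$ and all $x$.

\begin{corollary}\label{co1}
Fix $p>0$, an integer $k\ge2$ and a symmetric law $\mu$ satisfying (\ref{tail}). There is a stationary ergodic
sequence of $k$-wise independent martingale differences, with marginal law $\mu$, such that for every $x>0$,
\[
\lim_{n\to\infty}n^{-\alpha}\log P(S_n\ge nx)=-k^{1-\alpha}\Big(\frac{x^2}{2\alpha}\Big)^\alpha .
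\]
\end{corollary}

Such a sequence obeys the central limit theorem, unlike the stationary $k$-wise independent examples of Bradley
and Pruss \cite{BP09}.

We turn to the Bernstein type bound of \cite{FGL12}. Write
$\langle S\rangle_n=\sum_{i\le n}E(X_i^2|\mathcal F_{i-1})$. That bound gives
$P(S_n^*\ge n)=O(\exp\{-cn^\beta\})$ under the conditions
\begin{equation}
\sup_iE\exp\{(X_i^+)^p\}\le C_1,\qquad E\exp\{(\langle S\rangle_n/n)^p\}\le C_2. \label{var}
\end{equation}
The amount of independence needed to improve its order is $n^\beta/\log n$.

\begin{corollary}\label{co2}
Let $p>0$ and $2\le k=o(n)$. If $k\gg n^\beta/\log n$, then $n^{-\beta}\log P(S_n^*\ge n)\to-\infty$ for all
$k$-wise independent supermartingale differences satisfying (\ref{var}) with fixed $C_1,C_2$. If
$k=O(n^\beta/\log n)$, then there are constants $C,C_1,C_2$ and, for each large $n$, $k$-wise independent
martingale differences satisfying (\ref{var}) and $P(S_n\ge n)\ge\exp\{-Cn^\beta\}$.
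\end{corollary}

\section{Proof of Theorem \ref{th1}}\label{sec:up}

We first record some properties of the exponent. Put $L=\log(en/k)$, so that $L\to\infty$ and $J=kL/2$, and write
$I=I(x)$. By (\ref{order}), $n^\alpha=O(I)$ and $I=O(n^\beta)$. In particular $\log n=o(I)$ and $I=o(n^p)$. Since
$\beta/\alpha<2$ and $2\alpha<p$,
\begin{equation}
c^pR(x)\le R(cx)\le R(x),\qquad 0<c\le1. \label{reg}
\end{equation}
The expression in braces in (\ref{defI}) has negative derivative at $0$ and positive derivative at $x$. Let
$y\in(0,x)$ be its minimizer, and put $r=(ny/\beta)^\beta$. Using $1/\beta=1+1/p$ and $1/\alpha=1+2/p$, we get
\begin{equation}
\int_0^r t^{1/p}dt=ny,\qquad \int_r^I\Big(\frac tk\Big)^{2/p}dt=\frac{n(x-y)^2}{2},\qquad
r^{1/p}=k^{2/p}(x-y), \label{ident}
\end{equation}
where the last identity says that the derivative vanishes at $y$.

The proof uses two lemmas. The first combines the moment method of \cite{SSS95} with truncation, and does not
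involve a filtration.

\begin{lemma}\label{lemA}
Let $2\le k=o(n)$ and fix $x,C>0$. Let $n'\le n$, and let $X_1,\dots,X_{n'}$ be $(k-1)$-wise independent, with
$EX_i\le0$, $E\exp\{(X_i^+)^p\}\le C$ and $\sum_iEX_i^2\le Cn$. Then, uniformly over all such sequences,
\[
P(S_{n'}^*\ge nx)\le n^3\exp\{-(1-o(1))\min\{J,(nx)^p\}\}.
\]
\end{lemma}

\noindent\emph{Proof.} If $p<1$, replacing $k$ by $\min\{k,\lceil n^p/\sqrt{\log n}\,\rceil\}$ does not change
$\min\{J,(nx)^p\}$. So we may assume $k=o(n^p)$. Fix $\eps\in(0,1)$ and set
\[
v=L^{2/p},\qquad X_i'=\max\{-v,\min\{X_i,v\}\},\qquad X_i''=X_i\1_{\{X_i>v\}}.
\]
Then $X_i\le X_i'+X_i''$. Moreover $EX_i'\le EX_i^2/v$, so $\sum_{i\le j}EX_i'\le\eps nx/2$ for all $j$.

Let $q$ be the even number in $\{k-2,k-1\}$. The $q$-th moment of $\sum_{i\le j}(X_i'-EX_i')$ is the same as for
independent variables. By symmetrization and Khintchine's inequality it is at most $(4v^2kn)^{q/2}$. Since
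$qL/2\ge J-L$ and $e^L\le en$, Markov's inequality and a union bound give
\begin{equation}
P\Big(\max_j\sum_{i\le j}X_i'\ge\eps nx\Big)\le n\Big(\frac{16v^2k}{\eps^2x^2n}\Big)^{q/2}
\le en^2e^{-(1-o(1))J}. \label{A1}
\end{equation}

Let $\mathcal N=\#\{i:X_i>v\}$. Then
\begin{equation}
P(\mathcal N\ge k-1)\le\binom{n}{k-1}(Ce^{-L^2})^{k-1}\le(2Ce^{L-L^2})^{k-1}\le e^{-J}. \label{A2}
\end{equation}
Put $V=\sum_i(X_i'')^p$. We have $E(e^{(1-\eps)(X_i^+)^p}\1_{\{X_i>v\}})\le Ce^{-\eps L^2}\le k/n$. Summing over
the possible values of the set $\{i:X_i>v\}$, we obtain
\[
E(e^{(1-\eps)V}\1_{\{\mathcal N\le k-1\}})\le(1+k/n)^n\le e^k.
\]
On $\{\mathcal N\le k-1\}$ we have $V\ge\min\{1,k^{1-p}\}(\sum_iX_i'')^p$. Hence
\begin{multline}
P\Big(\sum_iX_i''\ge(1-\eps)nx,\ \mathcal N\le k-1\Big)\\
\le\exp\{k-(1-\eps)^{1+p}\min\{1,k^{1-p}\}(nx)^p\}. \label{A3}
\end{multline}
For $p\le1$ the right side is $\exp\{-(1-\eps)^{1+p}(1-o(1))(nx)^p\}$. For $p>1$ it is at most $e^{-J}$, because
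$k(n/k)^p\gg J$. Adding (\ref{A1})--(\ref{A3}) proves the lemma, as $\eps$ is arbitrary. \hfill$\Box$

\medskip
The second lemma uses the familiar product $\prod(1+\theta X_i)$ and no independence. It involves two truncation
levels: $b$ for all increments, and $u$ for all but $k$ of them.

\begin{lemma}\label{lemB}
Let $(X_i,\mathcal F_i)_{1\le i\le n}$ be supermartingale differences, let $\tau$ be a stopping time, and put
$\mathcal N(u)=\#\{i:|X_i|>u\}$. Let $\eps\in(0,\frac12]$, and let $b,u,\theta,\lambda,\Delta>0$ satisfy
\begin{equation}
\theta b\le1-\eps,\qquad \theta u\le\eps,\qquad \theta u^2\le2(1-\eps)\lambda. \label{cond}
\end{equation}
Let $A$ be the event that $S_j-S_\tau\ge\Delta+\lambda(j-\tau)$ for some $j$ with $\tau<j\le n$. Then
\begin{multline}
P(A)\le\eps^{-k}e^{-\theta\Delta}P(\tau\le n)+P(\mathcal N(u)\ge k)\\
+\sum_{i=1}^nE\big((1+\theta|X_i|)\1_{\{|X_i|>b,\ \tau<i\}}\big). \label{B}
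\end{multline}
\end{lemma}

\noindent\emph{Proof.} We may assume that $H=\eps^ke^{\theta\Delta}>1$. Put $\widetilde X_i=\max\{X_i,-b\}$ and
$\Pi_j=\prod_{\tau<i\le j}(1+\theta\widetilde X_i)>0$, an empty product being $1$.

For $z\ge-\eps$ we have $\log(1+z)\ge z-z^2/(2(1-\eps))$. By (\ref{cond}), it follows that
$1+\theta X_i\ge e^{\theta(X_i-\lambda)}$ when $|X_i|\le u$. Also $(1+z)e^{-z}\ge\eps$ on $[\eps-1,1]$, so
$1+\theta X_i\ge\eps e^{\theta(X_i-\lambda)}$ when $|X_i|\le b$. Thus, if $A$ occurs, $\mathcal N(u)<k$, and
$|X_i|\le b$ for all $i>\tau$, then $\max_j\Pi_j\ge H$.

Let $\sigma$ be the first $j$ with $\Pi_j\ge H$, and $\sigma=n$ if there is none. On the
$\mathcal F_{i-1}$-measurable event $\{\tau<i\le\sigma\}$ we have $\Pi_{i-1}<H$. Moreover,
$E(\widetilde X_i|\mathcal F_{i-1})\le E(|X_i|\1_{\{|X_i|>b\}}|\mathcal F_{i-1})$. Therefore
\begin{align*}
H\,P(\max_j\Pi_j\ge H)-P(\tau\le n)&\le E(\Pi_\sigma-1)
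=\theta\sum_{i=1}^nE\big(\1_{\{\tau<i\le\sigma\}}\Pi_{i-1}\widetilde X_i\big)\\
&\le H\theta\sum_{i=1}^nE\big(|X_i|\1_{\{|X_i|>b,\ \tau<i\}}\big).
\end{align*}
Dividing by $H$ and adding the probabilities of the two excluded events gives (\ref{B}). \hfill$\Box$

\medskip
We now prove Theorem \ref{th1}. By passing to subsequences, it is enough to treat the cases $J/I\to\infty$ and
$J=O(I)$; by (\ref{order}), which case holds does not depend on $x$. In the first case
$R(x)\sim\min\{J,(nx)^p\}$, and Lemma \ref{lemA} gives the result.

Assume that $J=O(I)$. Then $k=o(I)$ and $R(x)=I+J=o(n^p)$. Define the increasing function
\[
w(t)=\max\Big\{t^{1/p},\ \frac{(t/k)^{2/p}}{x-y}\Big\}.
\]
By (\ref{ident}), the first term is the larger one for $t<r$ and the second for $t>r$, and
\begin{equation}
\int_0^Iw(t)\,dt=\frac{n(x+y)}2. \label{intw}
\end{equation}
Fix $\eps\in(0,\frac12]$ and an integer $m\ge2$. Put $\delta=\eps/m$, $\lambda=\frac12(x-y)+\eps$ and
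\[
s_l=\frac{lI}{m},\qquad \Delta_l=\frac{I\,w(s_l)}{(1-\eps)m},\qquad h_0=\delta n,\qquad
h_l=h_{l-1}+\delta n+\Delta_l .
\]
Let $\tau_l$ be the first $j\le n$ with $S_j-\lambda j\ge h_l$, and $\tau_l=\infty$ if there is none. We show by
induction that
\begin{equation}
P(\tau_l\le n)\le\exp\{-J-s_l+o(I)\},\qquad 0\le l\le m-1. \label{ind}
\end{equation}
For $l=0$ this is Lemma \ref{lemA} with $\delta$ in place of $x$. For $l\ge1$ we apply Lemma \ref{lemB} with
\[
\tau=\tau_{l-1},\quad \Delta=\Delta_l,\quad \theta=\frac{1-\eps}{w(s_l)},\quad b=s_l^{1/p},\quad
u=\Big(\frac{s_l}{k}+2L\Big)^{1/p}.
\]
Let us check (\ref{cond}). Clearly $\theta b\le1-\eps$. Since $L=o(s_l^{1/2})$,
\[
\frac{u^2}{w(s_l)}\le\big((x-y)^{p/2}+2Ls_l^{-1/2}\big)^{2/p}\le x-y+2\eps=2\lambda,
\]
which is the third condition. It implies $(\theta u)^2\le2\lambda\theta\to0$, which gives the second.

If $\max_iX_i\le\delta n$ and $\tau\le n$, then $S_\tau-\lambda\tau\le h_{l-1}+\delta n$. Hence
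\[
P(\tau_l\le n)\le P(A)+nC_1e^{-(\delta n)^p},
\]
and the last term is at most $e^{-J-s_l}$. It remains to bound the three terms in (\ref{B}). Since
$\theta\Delta=I/m$ and $k=o(I)$, the first is at most $\exp\{-J-s_l+o(I)\}$ by the induction hypothesis. For the
second, $k$-wise independence gives
\[
P(\mathcal N(u)\ge k)\le\binom nk(C_1e^{-u^p})^k\le(C_1e^{-L})^ke^{-s_l}\le e^{-J-s_l}.
\]
For the third, note that $\tau<i$ implies $S_{i-1}^*\ge\delta n$. Conditionally on $X_i$, the variables
$X_1,\dots,X_{i-1}$ are almost surely $(k-1)$-wise independent, with unchanged marginal laws. Lemma \ref{lemA}
therefore yields $P(\tau<i\,|X_i)\le e^{-J+o(I)}$ almost surely, uniformly in $i$. Since $\theta\le1$ and
$(1+t)e^{-t^p}$ decreases for large $t$, the third term is at most
\[
n\,e^{-J+o(I)}\,C_1(1+b)e^{-b^p}=\exp\{-J-s_l+o(I)\}.
\]
This proves (\ref{ind}).

Put $x'=2\eps+x/(1-\eps)$. By (\ref{intw}) and the monotonicity of $w$,
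\[
h_{m-1}+\lambda n\le\eps n+\frac{n(x+y)}{2(1-\eps)}+\frac{n(x-y)}2+\eps n\le nx'.
\]
So $S_n^*\ge nx'$ implies $\tau_{m-1}\le n$. From (\ref{ind}) and (\ref{reg}),
\[
P(S_n^*\ge nx')\le\exp\Big\{-\Big(1-\frac1m-o(1)\Big)\Big(\frac{x}{x'}\Big)^pR(x')\Big\}.
\]
Given any $x'>0$, we apply this with $x=(1-\eps)(x'-2\eps)$, and then let $\eps\to0$ and $m\to\infty$. Theorem
\ref{th1} follows.

\section{Proof of Theorem \ref{th2}}\label{sec:low}

If the $X_i$ have law $\mu$, then the $cX_i$ satisfy (\ref{mom}) for each $c\in(0,1)$, with a suitable $C_1$. In
view of (\ref{reg}), the conclusion of Theorem \ref{th1} therefore holds for marginal law $\mu$. Only the lower
bound needs a proof.

Call a probability measure $\nu$ on $\mathbb R^n$ a \emph{martingale law} if its coordinates are integrable and
\begin{equation}
\int z_i\,h(z_1,\dots,z_{i-1})\,d\nu(z)=0\quad\text{for all $i$ and all bounded Borel $h$.} \label{mart}
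\end{equation}
These conditions are linear in $\nu$. Call a martingale law \emph{admissible} if all its $k$-dimensional marginals
equal $\mu^{\otimes k}$. Let $\Psi_n(x)$ be the supremum of $\nu(z_1+\dots+z_n\ge nx)$ over admissible $\nu$. We
must show that
\begin{equation}
\Psi_n(x)\ge\exp\{-(1+o(1))R(x)\}. \label{goal}
\end{equation}

We use two ways of producing exact $k$-wise independence. The first cancels the low-order terms of a density. This
idea is known from the study of almost $k$-wise independent bits, see Alon, Goldreich and Mansour \cite{AGM03}. The
point here is that the cancellation preserves (\ref{mart}).

\begin{lemma}\label{lemC}
Let $\nu$ be a martingale law with a bounded density $f$ with respect to $\mu^{\otimes n}$, and suppose that all
its $k$-dimensional marginals are at most $M\mu^{\otimes k}$. Put $\Gamma=M(2en/k)^k$. Then there is an
admissible law $\nu'\ge\nu/\Gamma$.
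\end{lemma}

\noindent\emph{Proof.} For $B\subset\{1,\dots,n\}$, let $E_B$ denote conditional expectation under
$\mu^{\otimes n}$ given the coordinates in $B$. The Hoeffding components
$f_D=\sum_{B\subset D}(-1)^{|D\setminus B|}E_Bf$ satisfy $\sum_{D\subset B}f_D=E_Bf$, and $E_Bf_D=0$ unless
$D\subset B$. Put $g=\sum_{|D|\le k}f_D$. For $|B|\le k$ we have $E_Bg=E_Bf$ and $0\le E_Bf\le M$. Hence
$|g|\le M\sum_{j\le k}2^j\binom nj\le\Gamma$, and
\[
\nu'=\Big(1+\frac{f-g}{\Gamma}\Big)\mu^{\otimes n}
\]
is a probability measure with $\nu'\ge\nu/\Gamma$ and $k$-dimensional marginals $\mu^{\otimes k}$.

The measure $(E_Bf)\mu^{\otimes n}$ is obtained from $\nu$ by replacing the coordinates outside $B$ with new
independent variables of law $\mu$. It is a martingale law, because $\mu$ is centered and a subsequence of
martingale differences again consists of martingale differences. Since $g$ is a linear combination of the $E_Bf$,
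the measure $\nu'$ satisfies (\ref{mart}). \hfill$\Box$

\medskip
The second way rests on the following result of Peled, Yadin and Yehudayoff
\cite[Corollary 1.2(3) and Claim 4.2 of the arXiv version]{PYY11}.

\begin{lemma}\label{lemD}
For each $\rho\in(0,1)$ there is $c>0$ such that, for all large $n$ and all even $k$ with $2\le k\le cn$, there
are $k$-wise independent Bernoulli$(\rho)$ variables $\omega_1,\dots,\omega_n$ with
$P(\omega_1=\dots=\omega_n=1)\ge(ck/n)^{k/2}$.
\end{lemma}

\noindent\emph{Building blocks.} Put $\phi(b)=-\log\mu([b,2b])$. By (\ref{tail}), $\phi(b)\sim b^p$ as
$b\to\infty$. Choose $b_*>0$ such that $0<\mu([b,2b])\le\mu([0,b])$ for all $b\ge b_*$. For such $b$, some mixture
$\mu_b$ of the conditional laws of $\mu$ on $[0,b]$ and on $[b,2b]$ has mean $b$. Let $\mu_{-b}$ be its
reflection. Thus
\begin{equation}
\mu_{\pm b}\ \text{has mean }\pm b,\ \text{is carried by }[-2b,2b],\ \text{and}\quad
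\mu_{\pm b}\le e^{\phi(b)}\mu. \label{mub}
\end{equation}

Given a constant $a\ge b_*$, put $b_i=\max\{b_*,(ia/\beta)^{1-\beta}\}$, and let $T\ge1$ be a random integer with
\[
P(T=i\,|\,T\ge i)=\pi_i:=\frac{a}{a+b_i}.
\]
It will be the time of the single large loss. Note that
\begin{equation}
(1-\pi_i)a=\pi_ib_i. \label{fair}
\end{equation}
Since $p(1-\beta)=\beta$, we have, as $i\to\infty$,
\[
-\log P(T>i)=\sum_{j\le i}\log\Big(1+\frac a{b_j}\Big)\sim\Big(\frac{ia}\beta\Big)^\beta\sim b_i^p\sim\phi(b_i).
\]
Consequently, as $N\to\infty$,
\begin{equation}
P(T>N)=e^{-(Na/\beta)^\beta+o(N^\beta)},\qquad
M_N:=1+\sum_{i\le N}P(T=i)e^{\phi(b_i)}=e^{o(N^\beta)}. \label{T}
\end{equation}

By passing to subsequences, it is enough to prove (\ref{goal}) when $k\gg n^{\beta/2}$ and when
$k=O(n^{\beta/2})$.

\medskip
\noindent\emph{First example.} This construction is valid for all $2\le k=o(n)$, and it will settle the case
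$k\gg n^{\beta/2}$. Fix $x'>x$ and put
\[
a=\max\{b_*,x'\},\quad N=\lfloor nx'/a\rfloor,\quad \rho=\min\{\tfrac12,e^{-\phi(a)}\},\quad
\gamma=\frac\rho{1-\rho}\le1.
\]
By (\ref{mub}), $\mu=\rho\mu_a+(1-\rho)\mu'$ for a probability measure $\mu'$, whose mean is $-\gamma a$. For
$\omega\in\{0,1\}^n$, let $Q_\omega$ be the law of a vector $Z$ whose coordinates are independent given $T$, with
the following conditional laws:
\[
\begin{array}{l|cc}
\text{law of }Z_i & \omega_i=1 & \omega_i=0\\ \hline
i<T\text{ and }i\le N & \mu_a & \mu'\\[2pt]
i=T\le N & \mu_{-b_i} & \frac{1+\gamma}2\mu_{b_i}+\frac{1-\gamma}2\mu_{-b_i}\\[2pt]
\text{otherwise} & \mu & \mu
\end{array}
\]
By (\ref{fair}), the $Z_i$ are martingale differences for the filtration
$\sigma(Z_j,\1_{\{T=j\}}:j\le i)$. So every $Q_\omega$ is a martingale law.

Let $U$ be the product Bernoulli$(\rho)$ law on $\{0,1\}^n$. Lemma \ref{lemD}, applied to $k$ or $k+1$, gives a
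law $W$ with the same $k$-dimensional marginals as $U$ and
\[
W(1,\dots,1)\ge\exp\{-J-O(k+\log n)\}.
\]
Let $Q_U$ and $Q_W$ be the averages of $Q_\omega$ under $U$ and $W$. The marginal of $Q_\omega$ on a set $B$ of
coordinates depends only on $(\omega_i)_{i\in B}$. Hence $Q_U$ and $Q_W$ have the same $k$-dimensional marginals.
Under $Q_U$ and given $T$, the coordinates are independent with law $\mu$, except for $Z_T$ when $T\le N$. By
(\ref{mub}), it follows that $Q_U\le M_N\mu^{\otimes n}$. Therefore
\begin{equation}
\nu'=\mu^{\otimes n}+\frac{Q_W-Q_U}{M_N} \label{swap}
\end{equation}
is an admissible law, and $\nu'\ge Q_W/M_N$.

Given $\omega=(1,\dots,1)$ and $T>N$, the sum of the $Z_i$ has mean $nx'-O(1)$ and variance $O(n)$. By
Chebyshev's inequality, (\ref{T}) and $k=o(J)$,
\begin{equation}
\nu'(z_1+\dots+z_n\ge nx)\ge\exp\big\{-(1+o(1))\big((nx'/\beta)^\beta+J\big)\big\}. \label{ex1}
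\end{equation}
The law $\mu^{\otimes n}$ is admissible too, and by symmetry it gives
\[
\Psi_n(x)\ge\tfrac12\mu([nx,\infty))=\exp\{-(1+o(1))(nx)^p\}.
\]
If $k\gg n^{\beta/2}$, then $I\sim(nx/\beta)^\beta$. Letting $x'\downarrow x$, we obtain (\ref{goal}) from the
last two bounds.

\medskip
\noindent\emph{Second example.} Assume that $k=O(n^{\beta/2})$. Then $I\asymp k(n/k)^\alpha$, so $kL=o(I)$ and
$R(x)\sim I$. The last identity in (\ref{ident}) reads $(ny/\beta)^{1-\beta}=k^{2/p}(x-y)$. As
$k^{2/p}=O(n^{1-\beta})$, it shows that $x-y$ stays bounded away from $0$.

Fix $\eps\in(0,\frac12)$ and an integer $m\ge1$. Choose $r=s_0<s_1<\dots<s_m=I$ so that the numbers
$s_l^{1/\alpha}$ are in arithmetic progression. For $1\le l\le m$, put $d_l=s_l-s_{l-1}$ and
$u_l=(s_l/k)^{1/p}$. The subadditivity of $t\mapsto t^\alpha$ and (\ref{ident}) give
\begin{equation}
d_l\le m^{-\alpha}I,\qquad
u_l^2d_l\ge\int_{s_{l-1}}^{s_l}\Big(\frac tk\Big)^{2/p}dt=\frac{n(x-y)^2}{2m}. \label{dl}
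\end{equation}
From $I\le I_1$ we get $u_l^2\le(I/k)^{2/p}=O(n/I)$. Together with (\ref{dl}), this shows that $d_l\asymp I$. In
particular $u_l\to\infty$.

Put $a=\max\{b_*,x/\eps\}$, $N_0=\lfloor ny/a\rfloor\le\eps n$ and $N=\lfloor(1-\eps)n/m\rfloor$. Let
$\Lambda_1,\dots,\Lambda_m$ be consecutive blocks of $N$ integers, starting at $N_0+1$. Let $(\xi_i)$ be
independent Rademacher variables, independent of $T$, and set
\[
A_0=\{T>N_0\},\qquad A_l=A_{l-1}\cap\Big\{\sum_{i\in\Lambda_l}\xi_i\ge\sqrt{2Nd_l}\Big\}.
\]
We have $(N_0a/\beta)^\beta=r+O(1)=O(I)$. So, whether or not $N_0$ tends to infinity, (\ref{T}) gives
$P(A_0)=e^{-r+o(I)}$ and $M_{N_0}=e^{o(I)}$. The moderate deviation principle \cite[Theorem 3.7.1]{DZ98} gives
$P(\xi_1+\dots+\xi_N\ge\sqrt{2Nd})=e^{-(1+o(1))d}$ when $1\ll d\ll N$. Hence
\begin{equation}
P(A_l)=\exp\{-s_l+o(I)\},\qquad 0\le l\le m. \label{Al}
\end{equation}

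Given $T$ and $(\xi_i)$, let $Z_1,\dots,Z_n$ be independent, where $Z_i$ has law
\[
\begin{cases}
\mu_a & \text{if } i<T\text{ and } i\le N_0,\\
\mu_{-b_i} & \text{if } i=T\le N_0,\\
\mu_{\xi_iu_l} & \text{if } i\in\Lambda_l\text{ and $A_{l-1}$ occurs},\\
\mu & \text{otherwise.}
\end{cases}
\]
By (\ref{fair}) and the symmetry of $\xi_i$, these are martingale differences for the filtration
$\sigma(Z_j,\xi_j,\1_{\{T=j\}}:j\le i)$. Their joint law $\nu$ has a bounded density with respect to
$\mu^{\otimes n}$.

Consider the conditional density, with respect to $\mu^{\otimes k}$, of any $k$ of the $Z_i$. If $T\le N_0$, it
is at most $\exp\{k\phi(a)+\phi(b_T)\}$ by (\ref{mub}). Otherwise, let $l\le m$ be the largest index for which
$A_{l-1}$ occurs. Then the density is at most
\[
\exp\big\{k\max\{\phi(a),\phi(u_1),\dots,\phi(u_l)\}\big\}=\exp\{s_l+o(I)\}.
\]
By (\ref{dl}) and (\ref{Al}), Lemma \ref{lemC} applies with
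\[
M=e^{k\phi(a)}M_{N_0}+\sum_{l=1}^mP(A_{l-1})e^{s_l+o(I)}\le\exp\{m^{-\alpha}I+o(I)\}.
\]
Since $kL=o(I)$, the same bound holds for $\Gamma$.

On $A_m$, by (\ref{dl}) and $N\le n/m$, the conditional mean of $Z_1+\dots+Z_n$ is at least
\[
N_0a+\sum_{l=1}^mu_l\sqrt{2Nd_l}\ge N_0a+mN(x-y)\ge(1-\eps)nx-O(1).
\]
Its conditional variance is $O(nu_m^2)=O(n^2/I)=o(n^2)$. Chebyshev's inequality, (\ref{Al}) and Lemma \ref{lemC}
now give
\[
\Psi_n((1-2\eps)x)\ge\frac{(1-o(1))P(A_m)}{\Gamma}\ge\exp\{-(1+m^{-\alpha}+o(1))R(x)\}.
\]
This holds for every $x>0$. Replacing $x$ by $x/(1-2\eps)$, using (\ref{reg}), and letting $\eps\to0$ and
$m\to\infty$, we obtain (\ref{goal}). Theorem \ref{th2} is proved.

\section{Proof of Corollary \ref{co1}}\label{sec:stat}

We use the standard device of concatenating independent blocks along a stationary renewal process. Enumerate the
positive rationals as $x_1,x_2,\dots$. For $n\ge k$ and $j\ge1$, let $\nu_{n,j}$ be an admissible law on
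$\mathbb R^n$ with $\nu_{n,j}(z_1+\dots+z_n\ge nx_j)\ge\frac12\Psi_n(x_j)$. Let $(c_{n,j})$ be probability weights
proportional to $n^{-3}2^{-j}$.

Consider the Markov chain on the triples $(n,j,i)$, $1\le i\le n$, which moves from $(n,j,i)$ to $(n,j,i+1)$ if
$i<n$, and from $(n,j,n)$ to $(n',j',1)$ with probability $c_{n',j'}$. It is irreducible and positive recurrent,
and its invariant law gives each state $(n,j,i)$ a mass proportional to $n^{-3}2^{-j}$. Its stationary version,
indexed by $\mathbb Z$, cuts $\mathbb Z$ into blocks, each of some type $(n,j)$. Given the chain, fill the blocks
independently, using the law $\nu_{n,j}$ for a block of type $(n,j)$. Call the resulting sequence $(X_i)$.

Each block can be sampled from a uniform variable attached to its first site. So $(X_i)$ is a factor of the
product of an ergodic chain and an independent i.i.d.\ sequence, and it is therefore stationary and ergodic. Given
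the chain, the $X_i$ are martingale differences and any $k$ of them have law $\mu^{\otimes k}$. Both properties
then hold unconditionally.

If $x_j\ge x$, consider the event that the chain is in the state $(n,j,1)$ at time $1$. It gives
$P(S_n\ge nx)\ge c\,n^{-3}2^{-j}\Psi_n(x_j)$ with a constant $c>0$. The lower bound follows from (\ref{goal}) and
(\ref{regimes}) on letting $x_j\downarrow x$. The upper bound is Theorem \ref{th1}, which holds for marginal law
$\mu$ as noted at the start of Section \ref{sec:low}.

\section{Proof of Corollary \ref{co2}}\label{sec:var}

Under (\ref{var}) we have $\sum_iEX_i^2=E\langle S\rangle_n=O(n)$, so Lemma \ref{lemA} applies. If
$k\gg n^\beta/\log n$, then $\min\{J,n^p\}\gg n^\beta$, and the first assertion follows.

Suppose now that $k=O(n^\beta/\log n)$, so that $J=O(n^\beta)$. Take the law $\nu'$ of (\ref{swap}) with $x=16$
and $x'=32$, and let $Z$ have the admissible law
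\[
\frac{\mu^{\otimes n}+\nu'}2=\Big(\mu^{\otimes n}-\frac{Q_U}{2M_N}\Big)+\frac{Q_W}{2M_N}.
\]
Each of the two terms on the right is a multiple of a martingale law. We realize $Z$ as the corresponding mixture.
Let $\mathcal F_i$ record which component was chosen, the values $Z_1,\dots,Z_i$ and, in the second component,
also $\omega$ and the events $\{T=j\}$, $j\le i$. Then $(Z_i,\mathcal F_i)$ are martingale differences.

The first term has a density between $\frac12$ and $1$ with respect to $\mu^{\otimes n}$. In that component,
therefore, $E(Z_i^2|\mathcal F_{i-1})\le2\int t^2d\mu(t)$. In the second component, by (\ref{mub}) and
$\pi_ib_i\le a$,
\[
E(Z_i^2|\mathcal F_{i-1})\le C'+4ab_i\1_{\{i\le\min\{T,N\}\}},
\]
with $C'$ not depending on $n$.

Put $X_i=Z_i/16$. Then $E\exp\{|X_i|^p\}$ is a finite constant, by (\ref{tail}). Since $aN\le32n$ and $(b_i)$ is
nondecreasing, $\langle S\rangle_n/n$ is bounded in the first component and is at most $C'+b_T/2$ in the second.
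The law of $T$ does not depend on $n$, and $P(T=i)\le\exp\{-(1-o(1))b_i^p\}$ as $i\to\infty$. Hence
$E\exp\{(C'+b_T/2)^p\}<\infty$, and (\ref{var}) holds with constants not depending on $n$. Finally, (\ref{ex1})
gives $P(S_n\ge n)\ge\exp\{-Cn^\beta\}$ for some $C$ and all large $n$.

\end{document}
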